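\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\def\ar{\leftarrow}
\def\rar{\rightarrow}
\def\lrar{\leftrightarrow}
\def\seq{\Rightarrow}
\def\HH{\mathcal H}
\def\XY{\langle X,Y\rangle}
\def\ent{\models_{ht}}
\def\Ho{\mathrm{Ho}}
\def\DM{\mathrm{DM}}
\def\WEM{\mathrm{WEM}}
\def\Di{\mathrm{D}}
\def\CD{\mathrm{CD}}
\def\Cut{\mathrm{Cut}}
\def\cov{\mathrm{cov}(\mathcal M)}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem*{main}{Main Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\bf On the Weakest Deductive Systems for\\ Strong Equivalence of Infinitary Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equivalence in infinitary intuitionistic logic implies strong equivalence under the stable model semantics. The converse is known to hold when Hosoi's axiom and an unrestricted distributivity law are added. We consider all extensions of the intuitionistic system by axiom schemas. An extension is sound for strong equivalence exactly when it does not prove the law of the excluded middle. For countable formulas, and for five classes of infinitary programs, we find the weakest extension that is complete. These six systems are pairwise different and strictly weaker than the known one. In particular, strong equivalence of countable formulas always has a countable derivation from Hosoi's axiom and one De Morgan law.
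\end{abstract}

\section{Introduction}

The subject of this note is the choice of axioms for reasoning about stable models of infinitary propositional formulas (Truszczynski 2012). Such formulas appear in answer set programming as soon as an aggregate is grounded over an infinite Herbrand universe~$C$. For instance, the rules
$$\{p(X)\},\qquad q\ar 1\{p(X)\},\qquad q\ar \hbox{\it not}\ 1\{p(X)\}$$
become the formula
\begin{equation}\label{intro}
\bigwedge_{a\in C}(p(a)\lor\neg p(a))\ \land\ \Big(\bigvee_{a\in C}p(a)\rar q\Big)\ \land\ \Big(\neg\bigvee_{a\in C}p(a)\rar q\Big).
\end{equation}
In any program that contains these three rules, the last two can be replaced by the fact~$q$. For finite~$C$ this can be justified using Hosoi's axiom for the logic of here-and-there. For infinite~$C$ that axiom is not enough (Example~\ref{ex:choice}), and one may ask what has to be added.

Harrison, Lifschitz, and Truszczynski (2015) introduced an infinitary counterpart of intuitionistic logic, which they called the basic system. Their main theorem says that formulas equivalent in that system are strongly equivalent in the sense of Lifschitz, Pearce, and Valverde (2001). They proved the same for an extension of the basic system by four axiom schemas, and they asked about the converse and about the independence of these schemas. Harrison, Lifschitz, Pearce, and Valverde (2017) obtained the converse for the system $HT^\infty$, which has two of the four schemas: Hosoi's axiom and infinitary distributivity. Distributivity is a strong postulate. Even when its antecedent is countable, its consequent may have continuum many disjunctive terms.

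We want to know for which systems these theorems hold. Among all extensions of the basic system by axiom schemas, we show that the theorem of Harrison et al.\ (2015) holds for exactly those that do not prove $p\lor\neg p$. For countable formulas, and for five classes of programs, we give axioms that are necessary and sufficient for its converse. In each of these six cases the axioms are strictly weaker than those of~$HT^\infty$. For countable formulas distributivity is not needed, and derivations can be made countable. We also answer the independence question, and show that no sound system generated by a set of formulas is complete for normal programs of unrestricted size.

The model for these results is a theorem of de Jongh and Hendriks (2003) on programs with finite rules. They showed that the weakest intermediate logic characterizing strong equivalence is the logic KC of the weak excluded middle, both for normal programs and for programs with nested expressions. With infinitary rules the answer depends on the form of the rules, and five different systems take the place of~KC. The closest relative of our result on countable formulas is the $\omega$-completeness theorem of Fandinno and Lifschitz (2023) for the first-order logic of here-and-there. It characterizes strong equivalence of mini-{\sc gringo} programs in terms of their first-order translations; for programs with counting, see Fandinno and Lifschitz (2025).

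Section~\ref{sec:sm} contains background material. Extensions of the basic system are defined in Section~\ref{sec:ext} and compared in Section~\ref{sec:prop}. In Section~\ref{sec:main} we state and prove the main theorem, and Section~\ref{sec:agg} illustrates it on aggregates. Section~\ref{sec:unc} describes what can be proved about uncountable formulas without distributivity. The axiom of choice is assumed throughout.

\section{Stable Models and Strong Equivalence}\label{sec:sm}

We follow Harrison et al.\ (2015; 2017). For a set $\sigma$ of atoms, let $\mathcal F_0=\sigma$. Let $\mathcal F_{n+1}$ consist of the elements of $\mathcal F_n$, the expressions $\HH^\land$ and $\HH^\lor$ for $\HH\subseteq\mathcal F_n$, and the expressions $F\rar G$ for $F,G\in\mathcal F_n$. {\sl Formulas} over the signature~$\sigma$ are the elements of $\bigcup_{n\in\mathbb N}\mathcal F_n$. A set or family of formulas is {\sl bounded} if it lies within one~$\mathcal F_n$. Every family to which we apply $\bigwedge$ or $\bigvee$ is assumed to be bounded. We write $\top$ for $\emptyset^\land$, $\bot$ for $\emptyset^\lor$, and $\neg F$ for $F\rar\bot$, and we use the binary connectives as usual. The {\sl size} of a formula is the cardinality of the set of its subformulas. A formula is {\sl countable} if its size is at most~$\aleph_0$.

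For $Y\subseteq\sigma$, the relation $Y\models F$ is classical satisfaction, and $F$ is {\sl tautological} if every $Y$ satisfies it. The {\sl reduct} $F^Y$ is formed by putting $\bot$ in place of the atoms and implications in~$F$ that $Y$ does not satisfy. A {\sl stable model} of a set of formulas is a set~$Y$ that is minimal among the sets satisfying their reducts with respect to~$Y$. Formulas $F$ and $G$ are {\sl strongly equivalent} if $\HH\cup\{F\}$ and $\HH\cup\{G\}$ have the same stable models for every set $\HH$ of formulas.

An {\sl HT-interpretation} is a pair $\XY$ with $X\subseteq Y\subseteq\sigma$. It satisfies
\begin{itemize}
\item an atom $p$, if $p\in X$;
\item $\HH^\land$, if it satisfies all elements of $\HH$;
\item $\HH^\lor$, if it satisfies some element of $\HH$;
\item $F\rar G$, if $Y\models F\rar G$ and, in addition, $\XY\not\models F$ or $\XY\models G$.
\end{itemize}
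We will often use two standard consequences of this definition: $\XY\models F$ implies $Y\models F$, and $\XY\models\neg F$ iff $Y\not\models F$. A formula is {\sl HT-valid} if all HT-interpretations satisfy it. Such formulas are tautological. We write $F\ent G$ if every HT-interpretation satisfying~$F$ satisfies~$G$.

By Theorem~3 of Harrison et al.\ (2017), $F$ and $G$ are strongly equivalent iff $F\ent G$ and $G\ent F$. This is the only property of stable models that our completeness proofs use.

\section{Extensions of the Basic System}\label{sec:ext}

The {\sl basic system} (Harrison et al.\ 2015) operates with sequents $\Gamma\seq F$, where $\Gamma$ is a finite set of formulas. It has the axioms $F\seq F$ and the rules
$$\frac{\Gamma\seq H\ \hbox{ for all }H\in\HH}{\Gamma\seq\HH^\land}\qquad
\frac{\Gamma\seq\HH^\land}{\Gamma\seq H}\ (H\in\HH)\qquad
\frac{\Gamma\seq H}{\Gamma\seq\HH^\lor}\ (H\in\HH)$$
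$$\frac{\Gamma\seq\HH^\lor\qquad \Gamma',H\seq F\ \hbox{ for all }H\in\HH}{\Gamma,\Gamma'\seq F}$$
$$\frac{\Gamma,F\seq G}{\Gamma\seq F\rar G}\qquad
\frac{\Gamma\seq F\qquad\Gamma'\seq F\rar G}{\Gamma,\Gamma'\seq G}\qquad
\frac{\Gamma\seq F}{\Gamma,\Gamma'\seq F}.$$
Derivations are well-founded trees built according to these rules.

An {\sl instance} of a formula is the result of substituting a bounded family of formulas for its atoms. By a {\sl system} we mean the basic system with all instances of the formulas from some class added as axioms. We say that this class {\sl generates} the system. Its members may be formulas over different signatures.

We write $\Gamma\vdash F$ if $\Gamma\seq F$ is derivable in the system under discussion. The system {\sl proves}~$F$ if $\vdash F$, and $F$, $G$ are {\sl equivalent} in it if it proves $F\lrar G$. A substitution applied to a derivation gives a derivation, so a system proves all instances of the formulas that it proves.

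We will need the following schemas, in which $I$ is an arbitrary set and $f$ ranges over the Cartesian product $\prod_{i\in I}\HH_i$:
\begin{gather}
F\lor(F\rar G)\lor\neg G,\tag{$\Ho$}\\
\neg\bigwedge_{i\in I}F_i\ \rar\ \bigvee_{i\in I}\neg F_i,\tag{$\DM$}\\
\bigwedge_{i\in I}\HH_i^\lor\ \rar\ \bigvee_f\bigwedge_{i\in I}f(i),\tag{$\Di$}\\
\bigwedge_f\bigvee_{i\in I}f(i)\ \rar\ \bigvee_{i\in I}\HH_i^\land,\tag{$\Di'$}\\
\bigvee_{J\subseteq I}\Big(\neg\bigvee_{i\in I\setminus J}F_i\ \land\ \neg\neg\bigwedge_{i\in J}F_i\Big),\tag{$\WEM$}\\
\bigwedge_{i\in I}(G\lor F_i)\ \rar\ G\lor\bigwedge_{i\in I}F_i,\tag{$\CD$}\\
\bigwedge_{J\subseteq I}\Big(G\land\bigwedge_{i\in J}F_i\rar H\lor\bigvee_{i\in I\setminus J}F_i\Big)\ \rar\ (G\rar H).\tag{$\Cut$}
\end{gather}
By $\DM_\omega$ and $\CD_\omega$ we denote the restrictions of $\DM$ and $\CD$ to countable~$I$. Each of them is generated by a single countable formula. A system will be named by listing the schemas added to the basic system.

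The extended system of Harrison et al.\ (2015) is $\Ho+\DM+\Di+\Di'$, where $\Ho$ is the axiom of Hosoi (1966). The infinitary weak excluded middle $\WEM$ is derived in that paper. The system $HT^\infty$ is $\Ho+\Di$. By Corollary~2 of Harrison et al.\ (2017), two formulas are equivalent in $HT^\infty$ iff they are strongly equivalent. In particular, $HT^\infty$ proves exactly the HT-valid formulas.

\begin{remark}
Schema $\CD$ is the propositional form of the constant domain axiom (G\"ornemann 1971). Schema $\Cut$ expresses by a formula the ``cut for sets'' of Shoesmith and Smiley (1978). When all sets involved are finite, $\Di$, $\Di'$, $\CD$ and $\Cut$ are provable intuitionistically, and each of $\DM$, $\WEM$ axiomatizes~KC.
\end{remark}

\section{Properties of the Axiom Schemas}\label{sec:prop}

\begin{proposition}\label{p:der}
\begin{itemize}
\item[(a)] $\DM$ proves $\neg F\lor\neg\neg F$ and the implications
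$$\bigwedge_{i\in I}\neg\neg F_i\rar\neg\neg\bigwedge_{i\in I}F_i,\qquad
\neg\neg\bigvee_{i\in I}F_i\rar\bigvee_{i\in I}\neg\neg F_i.$$
So does $\DM_\omega$, if $I$ is countable.
\item[(b)] $\DM+\Di$ proves $\WEM$, and $\WEM$ proves $\DM$.
\item[(c)] $\Cut$ proves $\Di$, and $\Di$ proves $\CD$.
\item[(d)] $\Ho+\DM$ proves $\CD$, and $\Ho+\DM_\omega$ proves $\CD_\omega$.
\item[(e)] Each of $\Di$, $\Di'$ proves the other.
\end{itemize}
\end{proposition}

The first half of~(b) is from Harrison et al.\ (2015), and (e) is the self-duality of complete distributivity (Raney 1952).

\begin{proof}
(a) For the first formula, apply $\DM$ to $\neg(F\land\neg F)$. For the second, note that $\neg\bigwedge_iF_i$ yields $\bigvee_i\neg F_i$, which contradicts $\bigwedge_i\neg\neg F_i$. For the third, $\neg\neg\bigvee_iF_i$ yields $\neg\bigwedge_i\neg F_i$, and $\DM$ applies.

(b) Applying $\Di$ to $\bigwedge_i(\neg F_i\lor\neg\neg F_i)$, we get the disjunction over $J\subseteq I$ of the formulas $\bigwedge_{i\in I\setminus J}\neg F_i\land\bigwedge_{i\in J}\neg\neg F_i$. By~(a), each of them implies the corresponding term of $\WEM$. For the second claim, assume $\neg\bigwedge_iF_i$. The term of $\WEM$ with $J=I$ contradicts this assumption, and every other term yields some~$\neg F_i$.

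(c) Apply $\Cut$ to the family of all elements of $\mathcal U=\bigcup_i\HH_i$, with the antecedent of $\Di$ as~$G$ and its consequent as~$H$. If $J\subseteq\mathcal U$ meets every $\HH_i$, then $J$ contains the range of some~$f$, and $J^\land\vdash H$. Otherwise some $\HH_i$ is contained in $\mathcal U\setminus J$, and $G\vdash(\mathcal U\setminus J)^\lor$. So the antecedent of $\Cut$ is provable, and $G\rar H$ follows. To obtain $\CD$, apply $\Di$ to the sets $\{G,F_i\}$. Each $f$ either takes the value~$G$ or selects all~$F_i$.

(d) Assume $\bigwedge_i(G\lor F_i)$, and let $F$ be $\bigwedge_iF_i$. We reason by cases using $G\lor(G\rar F)\lor\neg F$. In the first case we have~$G$. In the second, each $G\lor F_i$ yields~$F_i$, so we have~$F$. In the third, $\DM$ gives $\bigvee_i\neg F_i$, and each $\neg F_i$ yields~$G$.

(e) If some $\HH_i$ is empty then both formulas are provable in the basic system. Otherwise, let $\mathcal K_f$ be the range of~$f$, and let $g$ range over $\prod_f\mathcal K_f$. The range of each~$g$ contains some~$\HH_i$. Indeed, otherwise we could choose $f$ with all values outside the range of~$g$, contrary to $g(f)\in\mathcal K_f$. Consequently the basic system proves
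$$\bigvee_g\bigwedge_f g(f)\rar\bigvee_i\HH_i^\land\qquad\hbox{and}\qquad
\bigwedge_i\HH_i^\lor\rar\bigwedge_g\bigvee_f g(f).$$
The first formula and $\Di$ for the sets $\mathcal K_f$ give $\Di'$ for the sets~$\HH_i$. The second formula and $\Di'$ for the sets $\mathcal K_f$ give $\Di$ for the sets~$\HH_i$.
\end{proof}

To show that a formula is not provable, we evaluate formulas in complete Heyting algebras. A valuation~$v$ of the atoms extends to all formulas by means of meets, joins and relative pseudocomplements. An algebra {\sl validates}~$F$ if $v(F)=1$ for all~$v$, and in that case it validates all instances of~$F$. The inference rules preserve the condition $v(\Gamma^\land)\le v(F)$. Hence an algebra that validates the formulas generating a system validates every formula proved by that system.

HT-interpretations correspond to valuations in the chain $0<\frac12<1$. If $v$ is~$1$ on~$X$, $\frac12$ on $Y\setminus X$, and~$0$ on the other atoms, then $v(F)=1$ iff $\XY\models F$, and $v(F)>0$ iff $Y\models F$.

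\begin{proposition}\label{p:alg}
\begin{itemize}
\item[(a)] Every finite chain validates $\DM$ and $\Cut$. The three-element chain validates $\Ho$, and the four-element chain does not.
\item[(b)] $\DM+\Di$ does not prove $\Cut$, and $\Di$ does not prove $\DM_\omega$.
\item[(c)] $\WEM$ does not prove $\CD_\omega$.
\item[(d)] $\Ho$ does not prove $\DM_\omega$.
\item[(e)] $\Ho+\DM$ does not prove $\WEM$.
\end{itemize}
\end{proposition}

\begin{proof}
In this proof we identify formulas with their values.

(a) A complete chain with a least nonzero element validates $\DM$: either the antecedent is~$0$, or some $F_i$ is~$0$ and the consequent is~$1$. For $\Cut$, let $u$ be the meet of the antecedent and~$G$, suppose that $u>0$, and let $J=\{i:F_i\ge u\}$. Then $u\le H\lor\bigvee_{i\in I\setminus J}F_i$. In a finite chain $\bigvee_{i\in I\setminus J}F_i<u$, so $u\le H$. Finally, the value of $\Ho$ in a chain is less than~$1$ iff $0<G<F<1$.

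(b) Complete chains are completely distributive, so they validate~$\Di$. The chain $\{0\}\cup[\frac12,1]$ also validates $\DM$. In this chain take $I=[\frac12,1]$, $F_i=i$, $G=1$ and $H=\frac12$. For every $J\subseteq I$, the elements of $I$ below $\inf J$ belong to $I\setminus J$, so that $\inf J\le\max(\frac12,\sup(I\setminus J))$. Thus the antecedent of $\Cut$ is~$1$, while its consequent is~$\frac12$. In the chain $[0,1]$, schema $\DM_\omega$ fails for $F_n=1/(n+1)$.

(c) Add a new least element~$0$ to the algebra of open subsets of~$\mathbb R$. In the resulting complete Heyting algebra, a meet of nonzero elements is nonzero, and the negation of a nonzero element is~$0$. So the term of $\WEM$ with $J=\{i:F_i\ne0\}$ is~$1$. Fix a real number~$x$, and let $G=\mathbb R\setminus\{x\}$ and $F_n=(x-2^{-n},x+2^{-n})$. The antecedent of $\CD_\omega$ is~$\mathbb R$, and its consequent is~$G$.

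(d) Let $U$ be a nonprincipal ultrafilter on~$\mathbb N$. Consider the space $\mathbb N\cup\{\infty\}$ whose open sets are the subsets of~$\mathbb N$ and the sets $A\cup\{\infty\}$ with $A\in U$. In its algebra of open sets, the value of $\Ho$ contains all isolated points, because $\Ho$ is tautological. It also contains~$\infty$. Indeed, suppose that $\infty\notin F$. If $G\cap\mathbb N\in U$ then $\infty$ belongs to $F\rar G$, and otherwise it belongs to~$\neg G$.

Now let $F_n$ be the complement of~$\{n\}$. Then $\bigwedge_nF_n$ is empty and $\bigvee_n\neg F_n=\mathbb N$, so $\DM_\omega$ fails.

(e) Complete Boolean algebras validate $\Ho$ and $\DM$. In the algebra of regular open subsets of the Cantor space $2^{\mathbb N}$, let $F_n=\{x:x(n)=1\}$. Each term of $\WEM$ is the interior of a singleton, and hence is~$0$.
\end{proof}

By Propositions~\ref{p:der} and~\ref{p:alg}(a), all schemas from Section~\ref{sec:ext} are HT-valid. We can now answer the independence question of Harrison et al.\ (2015).

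\begin{corollary}
The subsets of $\{\Ho,\DM,\Di,\Di'\}$ generate exactly seven different systems: the basic system, $\Ho$, $\DM$, $\Di$, $\Ho+\DM$, $\DM+\Di$, and $\Ho+\Di$.
\end{corollary}

\begin{proof}
Schemas $\Di$ and $\Di'$ are interchangeable, and $\Ho+\Di$ proves the HT-valid schema $\DM$. There are no other dependencies. Neither $\Di$ nor $\Ho$ proves $\DM$, by Proposition~\ref{p:alg}(b,d). The system $\DM+\Di$ does not prove $\Ho$, by Propositions~\ref{p:der}(c) and~\ref{p:alg}(a). The system $\Ho+\DM$ does not prove $\Di$, by Propositions~\ref{p:der}(b) and~\ref{p:alg}(e).
\end{proof}

\section{Relation of the Extensions to Stable Models}\label{sec:main}

A {\sl nested expression} is a formula built by conjunctions and disjunctions from atoms and from negations of arbitrary formulas. A {\sl nested rule} is an implication $B\rar A$ between nested expressions. It is
\begin{itemize}
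\item {\sl nondisjunctive}, if $A$ is an atom or $\bot$;
\item {\sl normal}, if it is nondisjunctive and $B$ is a conjunction of atoms and negations;
\item {\sl geometric}, if every conjunction in $A$ or $B$ that is outside the scope of negation is finite.
\end{itemize}
A {\sl program} of one of these four kinds is a bounded set of rules of that kind, and we identify it with the conjunction of its rules. A single formula counts as a conjunction or disjunction with one term, and the rule $\top\rar A$ is written as~$A$.

A system is {\sl sound} if any two formulas equivalent in it are strongly equivalent. It is {\sl complete} for a class of formulas if any two strongly equivalent members of the class, over any signature, are equivalent in it.

\begin{main}
\begin{itemize}
\item[(a)] A system is sound iff it does not prove $p\lor\neg p$, where $p$ is an atom.
\item[(b)] In each line of the table below, a system is complete for the class on the left iff it proves the schemas on the right.
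\begin{center}\upshape
\begin{tabular}{rll}
1.&normal programs&$\WEM$\\
2.&nondisjunctive programs&$\DM+\Di$\\
3.&nested programs&$\DM+\Cut$\\
4.&all formulas&$\Ho+\Di$\\[3pt]
5.&countable geometric programs&$\DM_\omega$\\
6.&countable nested programs&$\DM_\omega+\CD_\omega$\\
7.&countable formulas&$\DM_\omega+\Ho$
\end{tabular}
\end{center}
\item[(c)] In lines 5--7, the equivalence of any two strongly equivalent members of the class has a countable derivation in the system on the right.
\item[(d)] The seven systems in the table are sound and pairwise different. Each of the other six is strictly weaker than the system $HT^\infty$ in line~4.
\end{itemize}
\end{main}

Part~(a) contains the main theorem of Harrison et al.\ (2015), for both of their systems. Its finite counterpart is the well-known fact that here-and-there is the strongest nonclassical intermediate logic. The sufficiency of the schemas in line~4 is the theorem of Harrison et al.\ (2017) quoted above, and we do not reprove it.

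\begin{lemma}\label{l:lem}
A system that proves a formula which is not HT-valid proves $p\lor\neg p$.
\end{lemma}

\begin{proof}
Let the system prove $F$, and let $v(F)\ne1$ for a valuation $v$ in $\{0,\frac12,1\}$. Define $E_0$, $E_{1/2}$, $E_1$ as $\bot$, $p\lor\neg p$, $\top$. Let $\phi$ be the substitution that replaces each atom $q$ by $E_{v(q)}$.

By induction on $G$, the formula $\phi G$ is equivalent to $E_{v(G)}$ in the basic system. For conjunctions and disjunctions, this follows from $E_0\vdash E_{1/2}$ and $E_{1/2}\vdash E_1$. For implications, note that $E_a\rar E_b$ is equivalent to~$\top$ if $a\le b$, and to $E_b$ if $a>b$. The case $a=\frac12$, $b=0$ uses the provability of $\neg\neg(p\lor\neg p)$.

The system proves $\phi F$, and therefore it proves $E_0$ or $E_{1/2}$.
\end{proof}

The next proof uses a device of de Jongh and Hendriks (2003): substituting the desired conclusion for an atom that occurs in the heads of rules.

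\begin{lemma}\label{l:nec}
A system that is complete for a class in the table proves the schemas in the same line.
\end{lemma}

\begin{proof}
If $\Pi\ent R$ and the class contains the programs $\Pi$ and $\Pi\cup\{R\}$, then the system proves $\Pi\rar R$ and all its instances. We choose $\Pi$ and $R$ for each schema.

\smallskip\noindent{\em Schemas $\DM$ and $\DM_\omega$.} Let $\Pi$ consist of $\neg\bigwedge_{i\in I}p_i$ and the rules $\neg p_i\rar q$, and let $R$ be~$q$. If $\XY\models\Pi$ then some $p_i$ is not in~$Y$, so that $\XY\models q$. Substitute $F_i$ for $p_i$ and $\bigvee_i\neg F_i$ for~$q$. The rules $\neg p_i\rar q$ become provable, and $\DM$ remains. The formula $\neg\bigwedge_ip_i$ can be read as the normal rule $\bigwedge_ip_i\rar\bot$ and as the geometric rule $\top\rar\neg\bigwedge_ip_i$. So we obtain $\DM$ in lines 1--3 and $\DM_\omega$ in lines 5--7.

\smallskip\noindent{\em Schema $\WEM$.} Let $\Pi$ consist of the normal rules
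$$p_i\land p_i'\rar\bot\quad(i\in I),\qquad
\bigwedge_{i\in I\setminus J}\neg p_i\land\bigwedge_{i\in J}\neg p'_i\rar q\quad(J\subseteq I),$$
and let $R$ be $q$. If $\XY\models\Pi$ then $\XY$ satisfies the body of the rule with $J=\{i:p_i\in Y\}$, and hence satisfies~$q$. Substitute $F_i$ for $p_i$, $\neg F_i$ for $p_i'$, and the formula $\WEM$ for~$q$. We already know that the system proves $\DM$. By Proposition~\ref{p:der}(a), all rules of $\Pi$ become provable.

\smallskip\noindent{\em Schemas $\Di$ and $\CD_\omega$.} It suffices to prove them for atoms. For sets $\HH_i$ of atoms, let $\Pi$ consist of the rules $\bigwedge_if(i)\rar q$, and let $R$ be $\bigwedge_i\HH_i^\lor\rar q$. Then $\Pi\ent R$, because $\Di$ is HT-valid. Substituting the consequent of $\Di$ for the new atom~$q$ gives~$\Di$. For $\CD_\omega$, argue in the same way with $\Pi=\{p\rar q,\ \bigwedge_ip_i\rar q\}$ and with $\bigwedge_i(p\lor p_i)\rar q$ as~$R$. All these rules are nondisjunctive.

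\smallskip\noindent{\em Schemas $\Cut$ and $\Ho$.} When $F_i$, $G$, $H$ are atoms, $\Cut$ is an HT-valid formula of the form $\Pi\rar R$ with nested rules. When $F$, $G$ are atoms, $\Ho$ is a finite formula strongly equivalent to~$\top$.
\end{proof}

For lines 1--3 we adapt the method of Kalm\'ar (1935), which Harrison et al.\ (2015) applied to classical infinitary logic. For $Y\subseteq\sigma$, let $N_Y$ be
$$\neg(\sigma\setminus Y)^\lor\land\neg\neg Y^\land.$$

\begin{lemma}\label{l:kal}
Let $X\subseteq Y\subseteq\sigma$. In the basic system,
\begin{itemize}
\item[(a)] for any formula $F$, if $Y\models F$ then $N_Y\vdash\neg\neg F$, and otherwise $N_Y\vdash\neg F$;
\item[(b)] for any nested expression $E$, if $\XY\models E$ then $N_Y,X^\land\vdash E$, and otherwise $N_Y,E\vdash(Y\setminus X)^\lor$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $L$ be $\neg(\sigma\setminus Y)^\lor\land Y^\land$. By induction on $F$, we have $L\vdash F$ if $Y\models F$, and $L\vdash\neg F$ otherwise. It remains to note that $N_Y\vdash\neg\neg L$.

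(b) The proof is by induction on $E$. An atom from $X$ follows from $X^\land$. Any other atom belongs to $Y\setminus X$ or contradicts~$N_Y$. For negations, use~(a).

If a conjunction is satisfied then all its terms are derivable from $N_Y,X^\land$. If it is not, then one of its terms yields $(Y\setminus X)^\lor$. If a disjunction is satisfied then one of its terms is derivable. If it is not, then each of its terms yields $(Y\setminus X)^\lor$.
\end{proof}

\begin{lemma}\label{l:big}
Let $\Pi$ be a nested program and $B\rar A$ a nested rule such that $\Pi\ent B\rar A$. Then $\Pi\vdash B\rar A$
\begin{itemize}
\item[(a)] in $\WEM$, if $\Pi$ is nondisjunctive and $B\rar A$ is normal;
\item[(b)] in $\DM+\Di$, if $\Pi$ and $B\rar A$ are nondisjunctive;
\item[(c)] in $\DM+\Cut$.
\end{itemize}
\end{lemma}

\begin{proof}
By Proposition~\ref{p:der}(b,c), all three systems prove $\WEM$, and so they prove $\bigvee_{Y\subseteq\sigma}N_Y$. Thus in (a) and~(c) it suffices to show that $N_Y,\Pi\vdash B\rar A$ for each~$Y$. By Lemma~\ref{l:kal}(a), we may assume that $Y$ satisfies $\Pi$ and~$B$.

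(a) Let $\Gamma$ be $\{N_Y,\Pi,B\}$, and let $X=\{p\in Y:\Gamma\vdash p\}$. Then $\Gamma\vdash X^\land$. By Lemma~\ref{l:kal}(b), every nested expression satisfied by $\XY$ is derivable from~$\Gamma$. So it is enough to check that $\XY$ satisfies $B$ and $\Pi$, because then it satisfies~$A$.

Every term of the conjunction $B$ is satisfied by $Y$ and derivable from~$\Gamma$. Since it is an atom or a negation, it is satisfied by $\XY$. Now take a rule $B'\rar A'$ of~$\Pi$. It is satisfied by~$Y$. If $\XY\models B'$ then $Y\models B'$, so $A'$ is an atom from~$Y$. Moreover $\Gamma\vdash B'$, so that $\Gamma\vdash A'$ and $A'\in X$.

(b) Let $\mathcal L$ be the bounded set of atoms and negations from which $B$ is built. Every nested expression built from $\mathcal L$ is equivalent in $\Di$ to a disjunction of formulas $K^\land$ with $K\subseteq\mathcal L$. This follows by induction; the step for conjunctions uses $\Di$ and its converse, which is provable in the basic system. Represent $B$ in this way. Since $\Di$ is HT-valid, $\Pi\ent K^\land\rar A$ for every term $K^\land$ of the disjunction. By~(a), all these normal rules are derivable from~$\Pi$. Hence so is $B\rar A$.

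(c) By $\Cut$, applied to the family of all atoms from~$Y$, it suffices to show that
$$N_Y,\ \Pi,\ B,\ X^\land\ \vdash\ A\lor(Y\setminus X)^\lor$$
for every $X\subseteq Y$. If $\XY\not\models B$ or $\XY\models A$, then this follows from Lemma~\ref{l:kal}(b). Otherwise $\XY$ does not satisfy $B\rar A$, so it violates some rule $B'\rar A'$ of~$\Pi$. Since $Y$ satisfies that rule, $\XY\models B'$ and $\XY\not\models A'$. Using Lemma~\ref{l:kal}(b) twice, we derive $B'$, then $A'$, and then $(Y\setminus X)^\lor$.
\end{proof}

In the next two lemmas the system is one of those in lines 5--7, all formulas are countable, and $\vdash$ refers to derivations that contain countable formulas only. Such a derivation is a countably branching well-founded tree, so it is countable. For countable formulas and countable~$I$, the derivations in Proposition~\ref{p:der}(a,d) are of this kind. In particular, $\CD_\omega$ is available in line~7 as well as in line~6.

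The first lemma is a saturation argument in the style of Rasiowa and Sikorski (1950) and G\"ornemann (1971).

\begin{lemma}\label{l:sat}
Let $P\nvdash Q$, and let $\mathcal G$ be a countable set of formulas. There is a set $\Delta$ of formulas, closed under $\vdash$, such that $P\in\Delta$, $Q\notin\Delta$, and
\begin{itemize}
\item[(a)] if a disjunction from $\mathcal G$ belongs to $\Delta$ then so does one of its terms;
\item[(b)] in lines 6 and 7, if all terms of a conjunction from $\mathcal G$ belong to $\Delta$ then so does the conjunction.
\end{itemize}
\end{lemma}

\begin{proof}
Let $G_0,G_1,\dots$ be a list of formulas that includes all elements of~$\mathcal G$. Starting with $P_0=P$ and $Q_0=Q$, we define $P_n$ and $Q_n$ so that
$$P_n\nvdash Q_n,\qquad P_{n+1}\vdash P_n,\qquad Q_n\vdash Q_{n+1}.$$

\noindent{\em Case 1:} $P_n,G_n\nvdash Q_n$. Let $Q_{n+1}=Q_n$. If $G_n$ is a disjunction then, by disjunction elimination, it has a term $H$ with $P_n,H\nvdash Q_n$, and we let $P_{n+1}=P_n\land H$. Otherwise let $P_{n+1}=P_n\land G_n$.

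\smallskip\noindent{\em Case 2:} $P_n,G_n\vdash Q_n$. Then $P_n\nvdash Q_n\lor G_n$. Let $P_{n+1}=P_n$. If $G_n$ is a conjunction and we are in line 6 or~7 then, by conjunction introduction and $\CD_\omega$, it has a term $H$ with $P_n\nvdash Q_n\lor H$, and we let $Q_{n+1}=Q_n\lor H$. Otherwise let $Q_{n+1}=Q_n$.

\smallskip
Let $\Delta$ be the set of formulas $F$ such that $P_n\vdash F$ for some~$n$. It is closed under $\vdash$, and it contains every $P_n$ and no~$Q_n$. Hence $G_n\in\Delta$ in Case~1, and $G_n\notin\Delta$ in Case~2. The term chosen in Case~1 belongs to~$\Delta$, and the term chosen in Case~2 does not. This gives (a) and~(b).
\end{proof}

\begin{lemma}\label{l:small}
In line 7, if $P\ent Q$ then $P\vdash Q$. In lines 5 and 6, if $\Pi$ and $\{B\rar A\}$ are programs from the corresponding class and $\Pi\ent B\rar A$, then $\Pi\vdash B\rar A$.
\end{lemma}

\begin{proof}
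In lines 5 and 6, let $P$ be $\Pi\land B$ and let $Q$ be~$A$. In all three cases we assume that $P\nvdash Q$ and find an HT-interpretation that satisfies $P$ but not~$Q$.

Let $\mathcal S$ be the set of subformulas of $P$ and~$Q$. Let $\mathcal G$ consist of the elements of $\mathcal S$ and of the disjunctions
\begin{itemize}
\item $\neg F\lor\neg\neg F$, for $F\in\mathcal S$;
\item $\bigvee_{H\in\HH}\neg H$, for $\HH^\land\in\mathcal S$;
\item $\bigvee_{H\in\HH}\neg\neg H$, for $\HH^\lor\in\mathcal S$;
\item $\{F,\ F\rar G,\ \neg G\}^\lor$, for $(F\rar G)\in\mathcal S$.
\end{itemize}
Take $\Delta$ from Lemma~\ref{l:sat}. Let $X$ be the set of atoms $p\in\mathcal S$ with $p\in\Delta$, and let $Y$ be the set of atoms $p\in\mathcal S$ with $\neg\neg p\in\Delta$. Then $X\subseteq Y$.

Since $Q\notin\Delta$, we have $\bot\notin\Delta$. By Proposition~\ref{p:der}(a) and Lemma~\ref{l:sat}(a), for each $F\in\mathcal S$ exactly one of $\neg F$, $\neg\neg F$ belongs to~$\Delta$. We show by induction on $F\in\mathcal S$ that
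\begin{equation}\label{there}
Y\models F\quad\hbox{iff}\quad\neg\neg F\in\Delta.
\end{equation}
For atoms this is the definition of $Y$.

Let $F$ be $\HH^\land$. If $\neg\neg F\in\Delta$ then $\neg\neg H\in\Delta$ for all $H\in\HH$, so $Y\models F$. If $\neg F\in\Delta$ then, by $\DM_\omega$ and Lemma~\ref{l:sat}(a), $\neg H\in\Delta$ for some $H\in\HH$, so $Y\not\models F$.

Let $F$ be $\HH^\lor$. If $\neg\neg F\in\Delta$ then, by Proposition~\ref{p:der}(a) and Lemma~\ref{l:sat}(a), $\neg\neg H\in\Delta$ for some $H\in\HH$, so $Y\models F$. If $\neg F\in\Delta$ then $\neg H\in\Delta$ for all $H\in\HH$, so $Y\not\models F$.

Let $F$ be $G\rar H$. The formula $\neg F$ is equivalent to $\neg\neg G\land\neg H$ in the basic system. Hence $\neg F\in\Delta$ iff $Y\models G$ and $Y\not\models H$. This proves~(\ref{there}).

Next consider, for $F\in\mathcal S$, the condition
\begin{equation}\label{here}
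\XY\models F\quad\hbox{iff}\quad F\in\Delta.
\end{equation}
It holds for atoms by the definition of~$X$, and for negations by~(\ref{there}). It passes from the terms of a disjunction to the disjunction by Lemma~\ref{l:sat}(a). It passes to finite conjunctions because $\Delta$ is closed under~$\vdash$. In lines 6 and~7 it passes to all conjunctions, by Lemma~\ref{l:sat}(b).

\smallskip\noindent{\em Lines 5 and 6.} We have shown that (\ref{here}) holds for $A$, for $B$, and for both sides of each rule $B'\rar A'$ of~$\Pi$. Each such rule belongs to~$\Delta$. So $Y$ satisfies it by~(\ref{there}), and $\XY\models B'$ implies $\XY\models A'$ by~(\ref{here}). Thus $\XY$ satisfies $\Pi$ and~$B$, but not~$A$.

\smallskip\noindent{\em Line 7.} Here (\ref{here}) passes also from $G$ and $H$ to $G\rar H$. If $G\rar H$ belongs to~$\Delta$ then $\XY$ satisfies it, by the argument just given for rules.

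Conversely, let $\XY\models G\rar H$. By $\Ho$ and Lemma~\ref{l:sat}(a), $\Delta$ contains one of $G$, $G\rar H$, $\neg H$. If $G\in\Delta$ then $\XY$ satisfies $G$, hence also $H$, so that $H\in\Delta$. If $\neg H\in\Delta$ then $Y\not\models H$, hence $Y\not\models G$, so that $\neg G\in\Delta$. In every case $G\rar H$ belongs to~$\Delta$. Thus (\ref{here}) holds for all $F\in\mathcal S$, and $\XY$ satisfies $P$ but not~$Q$.
\end{proof}

\begin{proof}[Proof of Main Theorem]
(a) Suppose that the system does not prove $p\lor\neg p$. By Lemma~\ref{l:lem}, every equivalence $F\lrar G$ that it proves is HT-valid, so that $F$ and $G$ are strongly equivalent. If the system does prove $p\lor\neg p$, then $\neg p\rar p$ and $p$ are equivalent in it. The first of these formulas has no stable models, and the second has one.

(b), (c) Necessity is Lemma~\ref{l:nec}. If two programs are strongly equivalent then each of them entails, in the sense of~$\ent$, every rule of the other. Hence sufficiency in lines 1--3 follows from Lemma~\ref{l:big} by conjunction introduction. In lines 5--7 it follows in the same way from Lemma~\ref{l:small}, which provides countable derivations. Sufficiency in line~4 is known.

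(d) All schemas in the table are HT-valid, so the seven systems are sound and are contained in~$HT^\infty$. Propositions~\ref{p:der} and~\ref{p:alg} distinguish them as follows. Systems 1--4 prove $\WEM$, and systems 5--7 do not, because they are contained in $\Ho+\DM$. Schema $\CD_\omega$ separates system~1 from 2--4, and system~5 from 6 and~7. Schema $\Cut$ separates system~2 from 3 and~4. Schema $\Ho$ separates 3 from~4, and 6 from~7.
\end{proof}

\begin{remark}
Call a rule {\sl flat} if its body is a conjunction of atoms and negated atoms and its head is a disjunction of atoms. Lemma~\ref{l:nec} obtains $\DM$ and $\Cut$ from flat programs, so line~3 remains true for that smaller class. In particular, the three infinitary schemas $\DM$, $\Di$, $\Di'$ of Harrison et al.\ (2015) are complete for nondisjunctive programs, but not for flat disjunctive ones. Similarly, line~6 remains true for countable nondisjunctive programs.
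\end{remark}

\section{Examples Involving Aggregates}\label{sec:agg}

In this section $C$ is a countably infinite set.

\begin{example}
Lifschitz (2022, Section~5) defines the semantics of mini-{\sc gringo} with counting by a translation $\tau$ into infinitary formulas, and studies strong equivalence using~$HT^\infty$. The translation of a program is a countable nested program. The only infinite conjunctions within its rules come from upper bounds on counts, and they have the form $\bigwedge_i\neg F_i$. In the basic system they can be rewritten as $\neg\bigvee_iF_i$, and this makes the program geometric. By line~5, two programs in that language are strongly equivalent iff their translations are equivalent in~$\DM_\omega$. Both additional axiom schemas of $HT^\infty$ can thus be replaced here by the countable De Morgan law.
\end{example}

\begin{example}\label{ex:choice}
Formula (\ref{intro}) is a countable geometric program, and $q$ can be derived from it in $\DM_\omega$ as follows. By Proposition~\ref{p:der}(a), we have $\neg\bigvee_ap(a)$ or $\neg\neg\bigvee_ap(a)$. The first case gives~$q$. The second gives $\bigvee_a\neg\neg p(a)$, then $\bigvee_ap(a)$ by the first conjunctive term of~(\ref{intro}), and again~$q$.

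There is no such derivation in $\Ho$. Identify $C$ with $\mathbb N$, and in the algebra from the proof of Proposition~\ref{p:alg}(d) let $v(p(a))=\{a\}$ and $v(q)=\mathbb N$. Then (\ref{intro}) has the value~$1$, and $q$ does not.
\end{example}

Ferraris (2005) represents an aggregate over a family $\{F_a\}_{a\in C}$ by the formula
\begin{equation}\label{agg}
\bigwedge_{A\subseteq C,\ A\notin\mathcal J}\Big(\bigwedge_{a\in A}F_a\rar\bigvee_{a\in C\setminus A}F_a\Big),
\end{equation}
where $\mathcal J$ is the collection of subsets of $C$ on which the aggregate is true. For infinite $C$ this formula may be uncountable.

\begin{example}
For the constraint $\{p(X)\}0$, the formula $F_a$ is $p(a)$, and $\mathcal J=\{\emptyset\}$. Harrison et al.\ (2015, Example~7) use $\WEM$ to show that (\ref{agg}) is then equivalent to $\bigwedge_a\neg p(a)$. This cannot be done in $\Ho+\DM$. Under the valuation from the proof of Proposition~\ref{p:alg}(e), every conjunctive term of~(\ref{agg}) has the value~$1$, while $\bigwedge_a\neg p(a)$ has the value~$0$.
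\end{example}

Line 7 becomes applicable to such aggregates if we represent them differently. Suppose that $\mathcal J$ is the set of models of a countable formula $\Phi$ over the signature~$C$, built from literals by conjunctions and disjunctions. This is the case, for instance, for every condition on the cardinality of a set. Let $Z$ be $\bigwedge_a(F_a\lor\neg F_a)$. Form $\Phi'$ from $\Phi$ by replacing the literals $a$ and $\neg a$ with $F_a$ and $\neg F_a$. Form $\Phi''$ by replacing them with $F_a$ and $F_a\rar Z$.

\begin{proposition}
Formula (\ref{agg}) is strongly equivalent to $\neg\neg\Phi'\land\Phi''$. The latter formula is countable if all $F_a$ are.
\end{proposition}

\begin{proof}
Given $\XY$, let $A_h=\{a:\XY\models F_a\}$ and $A_t=\{a:Y\models F_a\}$. The term of (\ref{agg}) corresponding to $A$ is violated iff $A$ is $A_h$ or~$A_t$. So $\XY$ satisfies (\ref{agg}) iff both sets belong to~$\mathcal J$. It satisfies $\neg\neg\Phi'$ iff $A_t\in\mathcal J$.

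If $A_h\ne A_t$ then $\XY\not\models Z$, although $Y\models Z$. Hence $\XY\models F_a\rar Z$ iff $a\notin A_h$, and $\XY\models\Phi''$ iff $A_h\in\mathcal J$. If $A_h=A_t$ then $\XY$ satisfies $Z$ and all formulas $F_a\rar Z$. By the monotonicity of conjunction and disjunction, $A_t\in\mathcal J$ then implies $\XY\models\Phi''$. In both cases the two formulas agree on $\XY$.
\end{proof}

\section{Uncountable Formulas without Distributivity}\label{sec:unc}

Each of the systems in lines 5--7 is generated by at most two countable formulas, whereas lines 1--4 involve index sets of all cardinalities. This difference cannot be avoided. We show this by Boolean-valued methods familiar from classical infinitary logic (Karp 1964).

\begin{lemma}\label{l:bool}
Let $\kappa$ be an infinite cardinal. Let $\mathbb B$ be a complete Boolean algebra with a dense set $\mathbb P$ of nonzero elements such that every decreasing sequence in $\mathbb P$ of length less than $\kappa$ has a lower bound in~$\mathbb P$. Then $\mathbb B$ validates every formula proved by a sound system that is generated by formulas of size at most~$\kappa$.
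\end{lemma}

\begin{proof}
The generating formulas are strongly equivalent to~$\top$, and hence tautological. So it suffices to show that a formula $F$ of size at most~$\kappa$ with $v(F)\ne1$ is not tautological.

List the subformulas of $F$ as $G_\xi$, $\xi<\kappa$. Choose a decreasing sequence $(b_\xi)_{\xi<\kappa}$ in $\mathbb P$ with $b_0\le v(\neg F)$, taking lower bounds at limit stages. At successor stages arrange that $b_{\xi+1}\le v(G_\xi)$ or $b_{\xi+1}\le v(\neg G_\xi)$. In the first case, if $G_\xi$ is a disjunction, arrange also that $b_{\xi+1}\le v(H)$ for one of its terms~$H$. In the second case, if $G_\xi$ is a conjunction, arrange that $b_{\xi+1}\le v(\neg H)$ for one of its terms~$H$. This is possible because a nonzero element below a join meets one of the joined elements.

Let $Y$ be the set of atoms $p$ such that $b_\xi\le v(p)$ for some~$\xi$. By induction, $Y$ satisfies a subformula $G$ of $F$ iff $b_\xi\le v(G)$ for some~$\xi$. Hence $Y\not\models F$.
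\end{proof}

\begin{theorem}\label{t:size}
For every infinite regular cardinal $\kappa$ there is a normal program of size $\kappa^+$ that is strongly equivalent to~$\bot$, but is not equivalent to $\bot$ in any sound system generated by formulas of size at most~$\kappa$. Consequently no sound system generated by a set of formulas is complete for normal programs.
\end{theorem}

\begin{proof}
Take the rules
$$p_{\alpha\beta}\land p_{\alpha\gamma}\rar\bot\quad(\alpha<\kappa,\ \beta<\gamma<\kappa^+),\qquad
\bigwedge_{\alpha<\kappa}\neg p_{\alpha\beta}\rar\bot\quad(\beta<\kappa^+).$$
A set $Y$ satisfying them would give an injection of $\kappa^+$ into~$\kappa$. So no HT-interpretation satisfies the program.

Let $\mathbb P$ consist of the partial functions from $\kappa$ to $\kappa^+$ of cardinality less than~$\kappa$, ordered by reverse inclusion, and let $\mathbb B$ be its Boolean completion. Lemma~\ref{l:bool} applies because $\kappa$ is regular. Let $v(p_{\alpha\beta})$ be the function $\{(\alpha,\beta)\}$. The rules of the first group have the value~$1$. So do those of the second group, because every element of $\mathbb P$ has an extension with $\beta$ in its range. Thus the program has the value~$1$, and its equivalence to $\bot$ is not provable.
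\end{proof}

In particular, ``countable'' in lines 6 and 7 cannot be replaced by ``of size at most~$\aleph_1$.'' For flat programs over a countable signature the exact bound is a different cardinal. By $\cov$ we denote the least number of nowhere dense sets that cover the Cantor space. It is $\aleph_1$ under the continuum hypothesis, and it is consistently greater than~$\aleph_1$.

\begin{theorem}
Over a countably infinite signature, any two strongly equivalent flat programs with fewer than $\cov$ rules are equivalent in $\DM_\omega+\CD_\omega$. For flat programs with at most $\cov$ rules, this fails in every sound system generated by countable formulas.
\end{theorem}

\begin{proof}
Give the set $\{0,\frac12,1\}^\sigma$ of valuations the product topology. For a flat rule $R$ of the form $B\rar A$, let $K_R$ be the set of $v$ with $v(R)\ne1$. This condition means that $v(B)=1$ and $v(A)\le\frac12$, or that $v(B)\ge\frac12$ and $v(A)=0$. So $K_R$ is closed.

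Let $\Pi\ent R$, where $\Pi$ is flat and has fewer than $\cov$ rules. Then the sets $K_{R'}$ with $R'\in\Pi$ cover~$K_R$. A standard category argument gives a countable subcover. Let $U$ be the union of the basic open sets $V$ such that $V\cap K_R$ is covered by countably many of the sets~$K_{R'}$. Then $U\cap K_R$ is covered by countably many of them too. Suppose that $K=K_R\setminus U$ is nonempty. If $V$ is basic open and $V\cap K\subseteq K_{R'}$, then $V\subseteq U$, so that $V\cap K$ is empty. Hence every $K_{R'}\cap K$ is nowhere dense in~$K$, and $K$ has no isolated points. Thus $K$ is homeomorphic to the Cantor space and is covered by fewer than $\cov$ nowhere dense sets, which is impossible.

It follows that $\Pi_0\ent R$ for a countable $\Pi_0\subseteq\Pi$. By Lemma~\ref{l:small}, $\Pi\vdash R$. This proves the first assertion.

For the second, cover $2^{\mathbb N}$ by closed nowhere dense sets $M_\xi$, $\xi<\cov$. Take an atom $p_s$ for every finite binary string~$s$, and let $[s]$ be the set of infinite extensions of~$s$. With $\epsilon$ denoting the empty string, consider the rules with the head $\bot$ and the bodies
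$$\neg p_\epsilon,\qquad p_s\land\neg p_{s0}\land\neg p_{s1},\qquad p_{s0}\land p_{s1},\qquad p_{si}\land\neg p_s,\qquad\bigwedge_{s:\,[s]\cap M_\xi=\emptyset}\neg p_s,$$
for all $s$, $i\in\{0,1\}$ and $\xi$. A set $Y$ satisfying the first four groups consists of the atoms $p_s$ for the initial segments $s$ of some $x\in2^{\mathbb N}$. It violates the last rule for any $\xi$ with $x\in M_\xi$. So the program is strongly equivalent to~$\bot$.

In the algebra of regular open subsets of $2^{\mathbb N}$, let $v(p_s)=[s]$. All bodies have the value~$0$; for the last group, the value is the interior of~$M_\xi$. It remains to apply Lemma~\ref{l:bool} with $\kappa=\aleph_0$.
\end{proof}

Finally, the method of Section~\ref{sec:main} describes what can be proved in $\Ho+\DM$ about formulas of arbitrary size.

\begin{theorem}
Two formulas are equivalent in $\Ho+\DM$ iff they are strongly equivalent in every generic extension of the set-theoretic universe.
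\end{theorem}

\begin{proof}
A derivation in $\Ho+\DM$ remains a derivation in that system in any generic extension, and the system is sound there. (This would not be true of~$\Di$, because a Cartesian product can acquire new elements.)

Conversely, suppose that $P\nvdash Q$ in $\Ho+\DM$. Form the set $\mathcal G$ as in the proof of Lemma~\ref{l:small}, and pass to a generic extension in which $\mathcal G$ is countable. In the extension, carry out the proofs of Lemmas~\ref{l:sat} and~\ref{l:small} for line~7, where ``formula'' now means a formula of the ground model and $\vdash$ means derivability in $\Ho+\DM$ in the ground model.

Each $P_n$ and $Q_n$ is a finite combination of ground model formulas, so it belongs to the ground model. Each inference and each instance of $\Ho$, $\DM$ or $\CD$ used in those proofs concerns a ground model family of formulas. It is therefore available, by Proposition~\ref{p:der}(a,d). We obtain, in the extension, an HT-interpretation that satisfies $P$ but not~$Q$. So $P$ and $Q$ are not strongly equivalent there.
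\end{proof}

\section{Conclusion}

For each of the classes in the main theorem, the systems that characterize strong equivalence form an interval. Its upper end is always $HT^\infty$, and its lower end is given in the table. For countable formulas, Hosoi's axiom and the countable De Morgan law are enough. For mini-{\sc gringo} with counting, the De Morgan law alone is enough.

One natural class is missing from the table: countable normal programs in which a body may contain infinitely many unnegated atoms. A system complete for this class must prove $\DM_\omega$, and each of the systems $\WEM$ and $\DM_\omega+\CD_\omega$ is complete for it. We have not found explicit schemas that generate the weakest such system.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item {\sc de Jongh, D. and Hendriks, L.} 2003. Characterization of strongly equivalent logic programs in intermediate logics. {\em Theory and Practice of Logic Programming 3}, 259--270.
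\item {\sc Fandinno, J. and Lifschitz, V.} 2023. Omega-completeness of the logic of here-and-there and strong equivalence of logic programs. In {\em Proceedings of KR 2023}.
\item {\sc Fandinno, J. and Lifschitz, V.} 2025. Deductive systems for logic programs with counting. arXiv:2511.19565.
\item {\sc Ferraris, P.} 2005. Answer sets for propositional theories. In {\em Proceedings of LPNMR 2005}, 119--131.
\item {\sc G\"ornemann, S.} 1971. A logic stronger than intuitionism. {\em Journal of Symbolic Logic 36}, 249--261.
\item {\sc Harrison, A., Lifschitz, V., Pearce, D., and Valverde, A.} 2017. Infinitary equilibrium logic and strongly equivalent logic programs. {\em Artificial Intelligence 246}, 22--33.
\item {\sc Harrison, A., Lifschitz, V., and Truszczynski, M.} 2015. On equivalence of infinitary formulas under the stable model semantics. {\em Theory and Practice of Logic Programming 15}, 18--34. arXiv:1403.6689.
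\item {\sc Hosoi, T.} 1966. The axiomatization of the intermediate propositional systems $S_n$ of G\"odel. {\em Journal of the Faculty of Science of the University of Tokyo 13}, 183--187.
\item {\sc Kalm\'ar, L.} 1935. \"Uber die Axiomatisierbarkeit des Aussagenkalk\"uls. {\em Acta Scientiarum Mathematicarum 7}, 222--243.
\item {\sc Karp, C.} 1964. {\em Languages with Expressions of Infinite Length}. North-Holland.
\item {\sc Lifschitz, V.} 2022. Strong equivalence of logic programs with counting. arXiv:2205.07783.
\item {\sc Lifschitz, V., Pearce, D., and Valverde, A.} 2001. Strongly equivalent logic programs. {\em ACM Transactions on Computational Logic 2}, 526--541.
\item {\sc Raney, G.} 1952. Completely distributive complete lattices. {\em Proceedings of the American Mathematical Society 3}, 677--680.
\item {\sc Rasiowa, H. and Sikorski, R.} 1950. A proof of the completeness theorem of G\"odel. {\em Fundamenta Mathematicae 37}, 193--200.
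\item {\sc Shoesmith, D. and Smiley, T.} 1978. {\em Multiple-Conclusion Logic}. Cambridge University Press.
\item {\sc Truszczynski, M.} 2012. Connecting first-order ASP and the logic FO(ID) through reducts. In {\em Correct Reasoning: Essays on Logic-Based AI in Honor of Vladimir Lifschitz}. Springer, 543--559.
\end{list}

\end{document}
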